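# When Does Filtering Turn a Deterministic System into a Finite MDP?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning is often applied to a deterministic, partially observed system by passing the observations through a finite-memory filter and treating the output as an almost stationary MDP. We determine when this is justified. The *defect* of a system is the mean non-stationarity that no finite filter can remove, in the worst case over noisy sensors and feedback policies. For every smooth system on a compact manifold, the defect equals the largest gap, over closed-loop runs, between the entropy of the run's local statistics and the growth rate of its observability Gramian. When the gap vanishes, a sliding window suffices, and tabular model-based learning approximates the optimal history-dependent action-values. The gap vanishes for contracting, uniformly hyperbolic and slowly separating dynamics. It is positive for every chaotic system that can be steered precisely. For switched affine maps of a torus it is the largest jump of the sum of positive Lyapunov exponents. In particular, exponential mixing under every action sequence is not sufficient.

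## 1 Introduction

The convergence theory of tabular reinforcement learning (RL) concerns finite Markovian Decision Problems (MDPs). A robot is more naturally described by deterministic equations on a continuum, observed through imperfect sensors. Kalmár, Szepesvári and Lőrincz [11] connected the two descriptions by *recursive features*, which are finite automata driven by actions and observations. They showed that model-based RL works if the feature process is "ε-stationary", meaning that its transition probabilities stay near one fixed matrix however the policy varies. They then asked under what conditions a deterministic, partially observable problem becomes ε-stationary after suitable filtering. They mentioned ergodicity as a possible basis for introducing probabilities.

Later work has mostly assumed such a property or derived it from filter stability (see Section 4). Determinism is a real obstacle here. Without process noise, information can be compressed below the resolution of the sensor, kept there for any length of time, and then expanded again. A feedback policy can arrange for this to happen.

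In this article we give a necessary and sufficient condition. Each long closed-loop run has two rates. The first, $h$, is the entropy that the dynamics appear to produce over short stretches of the run. The second, $\rho$, is the growth rate of the observability Gramian along the whole run. Our main result, Theorem 2, is the identity

$$\text{non-stationarity that no finite filter removes}\;=\;\sup\,(h-\rho).$$

It requires no mixing, hyperbolicity, invertibility or invariant volume. We make two modelling choices. Sensors have some noise, however little, and non-stationarity is averaged over time. We show that the time-uniform version fails even for a system that never moves, and that the averaged version suffices for learning.

Section 2 sets up the problem, proves the criterion and derives the learning guarantee. Section 3 evaluates the criterion for three classes of systems. Earlier work is discussed in Section 4, and Section 5 concludes.

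## 2 Almost-Stationarity of Deterministic Systems

We first define the defect. We then compute what an observer with unlimited memory learns, and compare this with what a finite filter can do. Logarithms are natural. $H$, $I$, KL and TV denote entropy, mutual information, relative entropy and total variation distance.

### 2.1 Systems and Recursive Features

Let $M$ be a compact connected Riemannian manifold of dimension $d\ge1$, without boundary, embedded isometrically in $\mathbb R^{d'}$. Let $m$ be its normalized volume. A *system* is a finite family of $C^\infty$ maps $f_a:M\to M$, $a\in A$. We extend them to compactly supported smooth maps of $\mathbb R^{d'}$, with a common Lipschitz constant $K\ge2$.

A *sensor* is a strictly positive probability vector $\ell(\cdot|x)$ on a finite set $Y$ which is $C^1$ in $x$. An example is a smooth measurement that is perturbed by Gaussian noise and then quantized. *Adding* a sensor means taking a further, conditionally independent reading at each step.

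The process is

$$x_0\sim m,\qquad x_t=f_{a_t}(x_{t-1}),\qquad y_t\sim\ell(\cdot|x_t),\qquad b_t=(a_t,y_t).$$

A *policy* $\pi$ draws $a_t$ from an arbitrary distribution depending on $b_{1:t-1}$. Let $P_t$ be the conditional law of $y_t$ given $b_{1:t-1}$ and $a_t$.

A *filter* consists of a recursive feature $s_t=T(s_{t-1},b_t)$, with values in a finite set $S$ and fixed $s_0$, together with a table of probabilities $q(y|s,a)$. The table defines a stationary MDP on $S$. In a *window filter*, $s_t$ lists the last $N$ pairs $b$, padded initially with blanks. Put

$$R_n(\pi,q)=\sum_{t=1}^n\mathbb E\,\mathrm{KL}\big(P_t\,\|\,q(\cdot|s_{t-1},a_t)\big),$$

$$D(\ell)=\inf_{\text{filters}}\ \limsup_{n\to\infty}\ \sup_\pi\frac{R_n(\pi,q)}n,\qquad D=\sup_\ell D(\ell).$$

We call $D$ the *defect*, and we call the system *almost stationary* if $D=0$.

The condition $D(\ell)=0$ holds exactly when, for every $\varepsilon>0$, some filter has long-run mean TV error at most $\varepsilon$ uniformly over policies. One direction is Pinsker's inequality. For the other, replace $q$ by $\tilde q=(1-\varepsilon)q+\varepsilon/|Y|$ and use $\mathrm{KL}(P\|\tilde q)\le\|P-\tilde q\|_1\log(e|Y|/\varepsilon)$. Thus $D(\ell)=0$ is the time-averaged form of ε-stationarity, for features that retain the current reading.

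To see why we average, let the only map be the identity, and let a binary sensor have $\ell(1|x)$ ranging over $[1/3,2/3]$. Any recursive feature takes the same value after the readings $1^i$ and $1^j$, for some $i$ and arbitrarily large $j$. Append $0^k$ with $i\ll k\ll j$. The feature values still agree, but the true probabilities of a further 1 approach $1/3$ and $2/3$ respectively.

Write $I_n=I(x_0;b_{1:n})$ and $\nu_t=\mathbb E\,H(\ell(\cdot|x_t))$. Since $a_t$ is independent of $x_0$ given $b_{1:t-1}$, the chain rule gives

$$I_n=\sum_{t\le n}\big[H(y_t|b_{1:t-1},a_t)-\nu_t\big],\qquad R_n=\sum_{t\le n}\big[-\mathbb E\log q(y_t|s_{t-1},a_t)-\nu_t\big]-I_n.\tag{1}$$

### 2.2 The Information Gathered in Closed Loop

For a word $w=a_1\dots a_n$ let $f_w^t=f_{a_t}\circ\dots\circ f_{a_1}$ and $f_w=f^n_w$. Define

$$g(x,w)=\tfrac12\log\det\sum_{t=0}^n(D_xf_w^t)^*D_xf_w^t .$$

The sum is an operator on $T_xM$. It is the observability Gramian of the linearized system with the full state as output. We have

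$$0\le g(x,u)\le g(x,uv)\le g(x,u)+g(f_u(x),v).\tag{2}$$

Indeed, let $G$ and $G'$ be the Gramians of $u$ and $v$, and let $B=D_xf_u$. The Gramian of $uv$ is $G+B^*(G'-\mathrm{Id})B$, and $\|BG^{-1/2}\|\le1$.

Our main tool is the following closed-loop relative of Pesin's entropy formula.

**Theorem 1.** *Let $\varepsilon>0$.*

*(a) There is a sensor $\ell_\varepsilon$ such that, once it is added to any sensor, $I_n\ge\mathbb E\,g(x_0,a_{1:n})-\varepsilon n-O(1)$.*

*(b) For every sensor, $I_n\le\mathbb E\,g(x_0,a_{1:n})+\varepsilon n+O(1)$.*

*The $O(1)$ terms are uniform in $n$ and in the policy.*

*Proof.* We choose a large integer $r$, then a large block length $L$, then a small $\delta>0$. Constants $c,C>0$ depend only on $d,d',r$. Both sides change by a bounded amount per step, so we may assume that $L$ divides $n$.

Let $U=(0,1)^d$. For a map on $U$, let $\|\cdot\|_r$ be the largest supremum norm of a partial derivative, of order $1,\dots,r$, of any one coordinate.

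Up to a null set, $M$ is a finite disjoint union of smoothly embedded cubes: split each simplex of a smooth triangulation according to its largest barycentric coordinate. Subdividing gives a finite *initial partition* into cells $\varphi(U)$ with $\|\varphi\|_r\le\delta$ and $|\nabla\log\operatorname{Jac}\varphi|\le1$.

Both parts use the following step. Suppose that $\|f_w^{jL}\circ\varphi\|_r\le\delta$, and put

$$F=\delta^{-1}\big(f_w^{jL+1}\circ\varphi,\ \dots,\ f_w^{jL+L}\circ\varphi\big).$$

In the chain rule for $\delta F$, all terms containing higher derivatives of the dynamics in this block are $O_L(\delta^2)$. Hence $\|F\|_r\le CK^L$ for small $\delta$. Cut $U$ into $\kappa^d$ equal subcubes, where $\kappa=\lceil K^{L/r}\rceil$. If $\sigma$ is the affine parametrization of a subcube by $U$, Taylor's theorem gives

$$F\circ\sigma=p+\Theta,\qquad \deg p<r,\qquad \sup|\Theta|_\infty+\|\Theta\|_r\le C,\tag{3}$$

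with $p$ a polynomial map. If $\psi:U\to U$ and $\|\psi\|_r\le\lambda\le1$, then $\|\Theta\circ\psi\|_r\le C\lambda$. Fix $\lambda=\lambda(d,d',r)$ such that $\lambda+C\lambda\le1$ for this constant, and $d\lambda\le1/2$. Our order of choices makes

$$(C+d\log L+d\log\kappa)/L\tag{4}$$

as small as we wish.

*Part (a).* This part follows Yomdin's argument [23]. We use the Yomdin–Gromov algebraic lemma [8, 3]. It states that a semialgebraic subset of $[-1,1]^k$ of dimension at most $d$ is the union of boundedly many images of $C^r$ maps $\Psi:U\to\mathbb R^k$ with $\|\Psi\|_r\le1$. The bound depends only on $k$, $r$, and the number and degrees of the defining polynomials.

Fix $w$ and points $\xi_j$, and let

$$X=\{x:\ |f_w^{jL}(x)-\xi_j|\le\delta\text{ for }1\le j\le n/L\}.$$

At stage $j$ we cover $X$, up to a null set, by images of maps $\varphi$ with $\|f_w^{jL}\circ\varphi\|_r\le\delta$. Stage 0 is the initial partition.

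Given $\varphi$ and $\sigma$, let $p'$ consist of the last $d'$ coordinates of $p$. If $\varphi(\sigma(u))\in X$, then $|p'(u)-\xi_{j+1}/\delta|_\infty\le C$. Apply the algebraic lemma, after rescaling, to the graph of $p'-\xi_{j+1}/\delta$ over the set where this inequality holds, and subdivide. This covers that set, up to a null set, by at most $C$ maps $\psi$ with $\|(\psi,p'\circ\psi)\|_r\le\lambda$. By (3), the maps $\varphi\circ\sigma\circ\psi$ serve for stage $j+1$.

Each stage multiplies the number of maps by at most $C\kappa^d$. Every final map satisfies $\|D(f_w^t\circ\varphi)\|\le CK^L$ for all $t\le n$. Therefore

$$e^{g(\varphi,w)}\operatorname{Jac}\varphi=\det\Big(\sum_{t\le n}D(f^t_w\circ\varphi)^*D(f^t_w\circ\varphi)\Big)^{1/2}\le C(n+1)^{d/2}K^{dL}.$$

The area formula and (4) now give

$$\log\int_Xe^{g(x,w)}\,dm\le\varepsilon n/2+O(1).\tag{5}$$

Take a finite smooth partition of unity whose supports have diameter at most $\delta$, and use it to draw a label $z'_t$ from $x_t$. Conditionally on $(b_{1:n},z'_{1:n})$, the point $x_0$ lies in a set of the form $X$. Every probability measure $P$ on $X$ satisfies $\mathrm{KL}(P\|m)\ge\int g\,dP-\log\int_Xe^g\,dm$. Thus

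$$I(x_0;b_{1:n},z'_{1:n})\ge\mathbb E g-\varepsilon n/2-O(1).$$

Let $\ell_\varepsilon$ report $z'_t$, except that with a small probability it reports a uniform label. By Fano's inequality, this probability can be chosen so that $H(z'_{1:n}|b_{1:n})\le\varepsilon n/2$. This proves (a).

*Part (b).* Here we need cells that are typically no smaller than the derivative requires.

**Lemma 1.** *Let $p$ be a polynomial map of degree less than $r$, with any number of coordinates. Put $\Phi(u)=(u,p(u))$ and $J=\det(D\Phi^*D\Phi)^{1/2}$. Up to a null set, $U$ has a countable partition into cells $\psi(U)$, where each $\psi$ is a smooth embedding with*

$$\|\Phi\circ\psi\|_r\le\lambda,\qquad\big|\nabla\log|\det D\psi|\big|\le\lambda .$$

*Moreover, the cell containing $u$ has volume at least $e^{-\omega(u)}/J(u)$, where $\omega\ge0$ and $\int_U\omega\le C$.*

*Proof.* Among the $d\times d$ minors of $D\Phi$, choose one, $\Delta$, whose supremum norm $\Delta_*$ on $U$ is largest. Then $\Delta_*\ge1$. Let $\Phi_0$ consist of the corresponding $d$ coordinates of $\Phi$, and put $\theta=|\Delta|/\Delta_*$. Every minor divided by $\Delta_*$ is a polynomial of degree at most $dr$ bounded by 1 on $U$. Its derivatives are therefore bounded by $C$.

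Let $\chi$ be a local inverse of $\Phi_0$ with values in $\{u\in U:\theta>0\}$. By Cramer's rule, each entry of $D(\Phi\circ\chi)$ is zero or has the form $\pm(\Delta'/\Delta)\circ\chi$ for a minor $\Delta'$. This includes the entries of $D\chi$. Repeated differentiation gives

$$|\partial^\alpha(\Phi\circ\chi)|_\infty\le C\theta^{1-2|\alpha|}\quad(1\le|\alpha|\le r),\qquad\big|\nabla\log|\Delta\circ\chi|\big|\le C\theta^{-2},\tag{6}$$

with $\theta$ evaluated along $\chi$.

Call $(Q,\chi)$ *admissible* if $Q$ is an open dyadic cube, $\chi$ is such an inverse defined on all of $Q$, and the side $s$ of $Q$ is at most $c_0\inf_Q(\theta\circ\chi)^2$. Let $\psi$ be $\chi$ composed with the affine parametrization of $Q$. For small $c_0$, (6) gives both required bounds on $\psi$.

If two admissible images meet, their cubes are nested and the inverses agree at a point. They then agree on the smaller cube, because the set of agreement is open and closed. So the maximal admissible images are disjoint. We take them as cells.

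Put $\zeta(u)=\min(\theta(u),\operatorname{dist}(u,\partial U))$. On the ball of radius $c\zeta$ about $u$ we have $\theta\ge\zeta/2$ and $\|(D\Phi_0)^{-1}\|\le C/\zeta$. Lifting straight segments issuing from $\Phi_0(u)$ gives a smooth inverse on a ball of radius $c'\zeta^2$ about $\Phi_0(u)$, with values in the former ball. Hence almost every $u$ lies in a cell with $s\ge c\zeta(u)^2$.

By bounded distortion, this cell has volume at least $cs^d/|\Delta(u)|$. By the Cauchy–Binet formula, $|\Delta|\le J$. We may therefore take $\omega=C+2d\log(1/\zeta)$. The Remez inequality [2] gives $\operatorname{vol}\{\theta\le t\}\le4d\,t^{1/(dr)}$, so $\int\omega\le C$. ∎

For each word $w$ of length $jL$ we now construct a partition of $M$ that refines the partitions of its prefixes. Its cells $\varphi(U)$ will satisfy:

1. $\|f_w^{jL}\circ\varphi\|_r\le\delta$;
2. $|\nabla\log\operatorname{Jac}\varphi|\le1$;
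3. $\|D(f_w^t\circ\varphi)\|\le\sqrt{dd'}\,\delta\,2^{\lceil t/L\rceil-j}$ for $0\le t\le jL$.

Start with the initial partition. When a block is appended, the children of $\varphi$ are the maps $\varphi\circ\sigma\circ\psi$, where $\psi$ comes from Lemma 1 applied to (3). Since $\|F\circ\sigma\circ\psi\|_r\le1$, $\|D\psi\|\le1/2$ and $\lambda\le1/2$, the three properties persist.

Next we compare $J(u)$ with the increment $g_{j+1}-g_j$ of $g$ over the new block, at the point $\varphi(\sigma(u))$. Put

$$V=\delta^{-2}\sum_{t\le jL}D(f_w^t\circ\varphi\circ\sigma)^*D(f_w^t\circ\varphi\circ\sigma),\qquad W=D(F\circ\sigma)^*D(F\circ\sigma).$$

Property 3 gives $0<V\le CL\cdot\mathrm{Id}$, and (3) gives $D\Phi^*D\Phi\le CL(\mathrm{Id}+W)$. Hence

$$g_{j+1}-g_j=\tfrac12\log\frac{\det(V+W)}{\det V}\ge\tfrac12\log\det\Big(\mathrm{Id}+\frac W{CL}\Big)\ge\log J(u)-d\log(CL).\tag{7}$$

Now run any policy. Let $\varphi_j$ be the cell containing $x_0$ in the partition for $a_{1:jL}$. For $jL\le t'\le(j+1)L$, the conditional density of $\varphi_j^{-1}(x_0)$ given $(b_{1:t'},\varphi_j)$ is proportional to

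$$\operatorname{Jac}\varphi_j(u)\prod_{t\le t'}\ell\big(y_t\,\big|\,f^t_{a_{1:t'}}(\varphi_j(u))\big).$$

The factors contributed by the policy cancel. By properties 2 and 3, the logarithm of this density has gradient at most $1+CLK^L\delta\operatorname{Lip}(\log\ell)$, which is at most 2 for small $\delta$. So the density lies between $1/C$ and $C$. In particular, the policy cannot choose its next block so as to concentrate $x_0$ where $\omega$ is large.

It follows that

$$I\big(x_0;b_{1:(j+1)L}\,\big|\,b_{1:jL},\varphi_j\big)\le C.$$

By the same density bound, Lemma 1 and (7),

$$H\big(\varphi_{j+1}\,\big|\,b_{1:(j+1)L},\varphi_j\big)\le\mathbb E(g_{j+1}-g_j)+C+d\log L+d\log\kappa .$$

Summing over $j$ and adding $H(\varphi_0)$ bounds $I(x_0;b_{1:n},\varphi_{n/L})$, which is at least $I_n$. In view of (4), this proves (b). ∎

### 2.3 The Criterion

A *stationary trajectory* is the law $\mu$ of a stationary process $(x_t,b_t)_{t\in\mathbb Z}$, where $b_t$ is a finite-valued label that includes an action $a_t$, and $x_t=f_{a_t}(x_{t-1})$. Define

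$$h(\mu)=h_{KS}(\mu)-H_\mu(b_1|x_{\le0},b_{\le0}),\qquad\Lambda(\mu)=\lim_{L\to\infty}\tfrac1L\mathbb E_\mu\, g(x_0,a_{1:L}).\tag{8}$$

Thus $h$ is the Kolmogorov–Sinai entropy minus the randomness supplied by the controller and the sensor. The limit $\Lambda$ exists by (2). By Oseledets' theorem it is the mean sum of the positive Lyapunov exponents.

Fix a sensor, policies $\pi_i$, and time intervals $\mathcal T_i$ whose lengths tend to infinity. Let $\tau$ be uniform on $\mathcal T_i$ and independent of the process. Suppose that the finite-dimensional laws of $(x_{\tau+t},b_{\tau+t})_t$ converge weakly. We call the limit $\mu$ the *local statistics*. It is a stationary trajectory.

If in addition $\mathcal T_i=\{1,\dots,n_i\}$ and

$$\frac1{n_i}\mathbb E\,g(x_0,a_{1:n_i})\to\rho,$$

we call $(\mu,\rho)$ a *regime*. By compactness, every sequence of runs with a fixed sensor and growing horizons has a subsequence that defines a regime.

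The sensor is continuous, so under local statistics $y_1$ still has law $\ell(\cdot|x_1)$ given $(x_{\le0},b_{\le0},a_1)$. With $\nu(\mu)=\mathbb E_\mu H(\ell(\cdot|x_1))$, this gives

$$h(\mu)+\nu(\mu)=h_{KS}(\mu)-H_\mu(a_1|x_{\le0},b_{\le0})\ \ge\ H_\mu(y_1|b_{\le0},a_1).\tag{9}$$

The inequality holds because its right side is the entropy rate of $(b_t)$ minus $H_\mu(a_1|b_{\le0})$.

**Lemma 2.** *Every stationary trajectory satisfies $0\le h\le\Lambda$. Enlarging the labels cannot increase $h$. Appending sensor readings drawn independently given the whole process leaves $h$ unchanged.*

*Proof.* Let $Z_t$ be the dyadic cube of $\mathbb R^{d'}$ of side $2^{-j}$ that contains $x_t$. We adapt Ruelle's argument [19]. For fixed $L$,

$$L\,h_{KS}=\lim_jH(b_{1:L},Z_L\,|\,b_{\le0},Z_0,Z_{-L},\dots)\le L\,H(b_1|x_{\le0},b_{\le0})+\limsup_jH(Z_L|Z_0,a_{1:L}).$$

Let $|w|=L$, and let $\sigma_i$ be the singular values of $D_{x_0}f_w$. For large $j$, linearization shows that $f_w(M\cap Z_0)$ meets at most $C\prod_i\max(1,\sigma_i)\le Ce^{g(x_0,w)}$ cubes, with $C$ independent of $L$. So $Lh\le\mathbb E g(x_0,a_{1:L})+\log C$, and $h\le\Lambda$.

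For $L=1$, the first equality and the chain rule give

$$h=\lim_jH(Z_1|Z_{\le0},b_{\le1}).$$

This is nonnegative and cannot increase when the labels are enlarged. Finally, appending independent readings increases both terms in the definition of $h$ by the mean entropy of the sensor. ∎

**Theorem 2 (Main theorem).** *For every system, every regime satisfies $\rho\le h(\mu)\le\Lambda(\mu)$, and*

$$D=\sup_{\text{regimes }(\mu,\rho)}\big(h(\mu)-\rho\big).$$

*The value of $D$ is unchanged if only window filters are allowed. In particular, a system is almost stationary if and only if $h(\mu)=\rho$ in every regime.*

*Proof.* We first show that $\rho\le h(\mu)$. Add $\ell_\varepsilon$ to the sensor of the regime and let the policies ignore it. Primes will refer to the enlarged process. By (1), for each $k$,

$$I'_n/n\le H(y'_\tau|b'_{\tau-k:\tau-1},a_\tau)-\mathbb E\nu'_\tau .$$

Pass to the regime and then let $k\to\infty$. Theorem 1(a), (9) and Lemma 2 give $\rho-\varepsilon\le h(\mu')=h(\mu)$.

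*Upper bound on $D$.* Fix a sensor $\ell$ and again add $\ell_\varepsilon$. We use the add-one estimator, which predicts with frequencies computed from counts increased by one. On any sequence of length $n$ over $Y$, its log-loss exceeds that of any fixed distribution by at most $|Y|\log(n+1)$.

Given $k<N$, define a predictor of $y'$ on a segment of $N$ steps. It predicts uniformly for $k$ steps. After that it uses a separate add-one estimator for each value of the last $k$ pairs and the current action. Its loss on the segment exceeds that of any fixed table on these contexts by at most $C_k\log N$. Choose $N$ with $C_k\log N\le\varepsilon N$.

Restart this predictor every $N$ steps, in any of the $N$ possible phases. Compare it with the table of conditional probabilities at a uniform time $\tau\le n$. By (1) and Theorem 1(a), under every policy its cumulative KL error is at most

$$n\big[H(y'_\tau|b'_{\tau-k:\tau-1},a_\tau)-\mathbb E\nu'_\tau\big]-\mathbb E g(x_0,a_{1:n})+2\varepsilon n+O(1).\tag{10}$$

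We now remove the added sensor. Sum the predictor's joint probabilities on a segment over the added readings. This gives a predictor of $y$ that uses only the pairs $b$ seen since the last restart. For a policy that sees only $b$, the cumulative KL error is the relative entropy between the true and the predicted laws of the history. Marginalization cannot increase it.

Next average the one-step predictions over the $N$ phases. The result is a window filter for $\ell$. By convexity of KL, its error is still bounded by (10).

Let $D_w(\ell)\ge D(\ell)$ be the infimum over window filters. For each $k$ we can therefore find a horizon $n_k\ge k$ and a policy with

$$D_w(\ell)\le H(y'_\tau|b'_{\tau-k:\tau-1},a_\tau)-\mathbb E\nu'_\tau-\frac1{n_k}\mathbb E g(x_0,a_{1:n_k})+3\varepsilon .$$

A subsequence defines a regime $(\mu',\rho)$. Shortening the context only increases the entropy. So we may fix a context length, pass to the limit, and then let that length grow. By (9), $D_w(\ell)\le h(\mu')-\rho+3\varepsilon$.

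*Lower bound on $D$.* We need a sensor that exposes the entropy $h$.

**Lemma 3.** *Let $\mu$ be local statistics over intervals $\mathcal T_i$, and let $\varepsilon>0$. One can add a sensor, ignored by the policies, such that every filter for the enlarged sensor satisfies*

$$\liminf_i\frac1{|\mathcal T_i|}\sum_{t\in\mathcal T_i}\big[-\mathbb E\log q(y'_t|s_{t-1},a_t)-\nu'_t\big]\ge h(\mu)-3\varepsilon .$$

*Proof.* Take dyadic labels $Z_t$ so fine, and $k$ so large, that the entropy rate of $(b_t,Z_t)$ exceeds $h_{KS}(\mu)-\varepsilon$ and

$$H(a_1|b_{-k:0},Z_{-k:0})<H(a_1|b_{\le0},x_{\le0})+\varepsilon.$$

Approximate the indicators of the cubes in $L^1(\mu)$ by a smooth positive sensor, with readings $z_t$. The probability that $z_t\ne Z_t$ can be made arbitrarily small. By Fano's inequality we can arrange that both strict inequalities hold with $z$ in place of $Z$, and that the new sensor has mean entropy below $\varepsilon$. For $y'=(y,z)$, the equality in (9) then gives

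$$H_{\mu'}(y'_1|b'_{\le0},a_1)-\nu(\mu')\ge h(\mu)-3\varepsilon.\tag{11}$$

Consider any filter and the $L$ steps following $\tau$. Its predictions are functions of $s_\tau$ and of the data seen since time $\tau$. Conditioning on $s_\tau$ lowers the sum of the successive conditional entropies by at most $H(s_\tau)\le\log|S|$. Its expected loss over these steps is therefore at least

$$\sum_{t=1}^LH\big(y'_{\tau+t}\,\big|\,b'_{\tau+1:\tau+t-1},a_{\tau+t}\big)-\log|S|.$$

We may restrict $\tau$ so that $\tau+L\in\mathcal T_i$, which does not affect the limit. As $i\to\infty$, each entropy tends to a number at least $H_{\mu'}(y'_1|b'_{\le0},a_1)$. Divide by $L$, let $L\to\infty$ and use (11). ∎

Apply Lemma 3 to a regime $(\mu,\rho)$. Theorem 1(b), applied to the enlarged sensor, gives $\limsup_iI'_{n_i}/n_i\le\rho$. By (1), the enlarged sensor has defect at least $h(\mu)-\rho-3\varepsilon$. This completes the proof of the theorem. ∎

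### 2.4 Learning

Fix costs $c(a,y)\in[0,1]$ and a discount factor $0<\gamma<1$. Let $Q^*(b_{1:t},a)$ be the optimal action-value over all history-dependent policies.

Adaptive Dynamic Programming (ADP), the method that performed best in [11], estimates a finite MDP and solves it at every step. Let $\hat q_t(y|s,a)$ be the add-one frequencies after $t$ steps. Let $Q_t$ be the optimal action-values of the MDP on $S$ defined by $\hat q_t$, $T$ and $c$.

**Theorem 3.** *Suppose that the policy gives every action probability at least $\beta>0$ at every history. Suppose also that some table $q$ on the chosen feature has $\limsup R_n(\pi,q)/n\le\varepsilon$. Then, for every $k\ge1$,*

$$\limsup_n\frac1n\sum_{t\le n}\mathbb E\max_a\big|Q_t(s_t,a)-Q^*(b_{1:t},a)\big|\le\frac{\gamma^k+k\beta^{-k}\sqrt{\varepsilon/2}}{1-\gamma}.$$

*Hence, if $D=0$, a sufficiently long window makes the left side arbitrarily small for all such policies and costs.*

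*Proof.* By the add-one bound, the cumulative KL error of the tables $\hat q_{t-1}$ is at most $R_n+O(\log n)$. By Pinsker's inequality, their long-run mean TV error is at most $\sqrt{\varepsilon/2}$. Using a table that is up to $k$ steps old changes a prediction by at most $k/(1+v)$, where $v$ counts the earlier visits to the current pair $(s,a)$. These changes sum to $O(\log n)$.

Fix $t$ and freeze $Q_t$ and $\hat q_t$. For a history $u$ extending $b_{1:t}$, put

$$e(u)=(1-\gamma)\max_a|Q_t(s(u),a)-Q^*(u,a)|\le1.$$

Let $\mathrm{TV}(u,a)$ be the error of $\hat q_t$ at $(u,a)$. Subtracting the two Bellman equations gives

$$e(u)\le\max_a\Big[\mathrm{TV}(u,a)+\gamma\sum_yP(y|u,a)\,e(uay)\Big].$$

Put $e_j=(e-\gamma^j)^+$, so that $e_0=0$. Every action has probability at least $\beta$, so

$$e_j(u)\le\beta^{-1}\,\mathbb E\big[\mathrm{TV}(u,a)+e_{j-1}(uay)\,\big|\,u\big].$$

Iterate $k$ times and average over $t$. The last assertion follows from Theorem 2 by choosing first $k$ and then $\varepsilon$. ∎

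The learner does not need to know $M$, the maps, the sensor or the table $q$.

## 3 Applications

We now evaluate the criterion for three classes of systems.

### 3.1 A Test on the Derivatives

By Theorem 2, $D\le\sup(\Lambda(\mu)-\rho)$. In particular, $D=0$ whenever $\max_{x,|w|=n}\|D_xf_w\|$ grows subexponentially, since then $\Lambda=0$.

This covers isometries. It also covers a two-wheeled robot in a periodic arena. Each action turns the robot through a fixed angle and displaces it by a vector that is fixed in its own frame, so derivatives grow at most linearly.

Chaotic systems can pass as well.

**Theorem 4.** *Let $\mathcal Q$ be a continuous field of nondegenerate quadratic forms on $TM$, of any signature, and let $\lambda\ge1$. If*

$$\mathcal Q(Df_a\,\xi)>\lambda^2\mathcal Q(\xi)\quad\text{for all }a\text{ and all }\xi\ne0,$$

*then $D\le d\log\lambda$. In particular, $\lambda=1$ implies almost-stationarity.*

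*Proof.* By compactness, $\mathcal Q(Df_a\xi)\ge\lambda^2\mathcal Q(\xi)+c|\xi|^2$. Let $v$ be a word of length $l\ge1$ and put $\xi_i=Df_v^i\xi$. Summing gives

$$\mathcal Q(\xi_l)-\lambda^{2l}\mathcal Q(\xi_0)\ge c\sum_{i<l}\lambda^{2(l-1-i)}|\xi_i|^2\ge c'\sum_{i\le l}|\xi_i|^2 .\tag{12}$$

The last sum is the quadratic form of the Gramian.

Let $k$ be the positive index of $\mathcal Q$, and let $E$ be a $k$-plane on which $\mathcal Q\ge0$. By (12), $Df_vE$ is again such a plane, and on $E$ the Gramian is at most $C|\xi_l|^2$.

Choose a $(d-k)$-plane $E'$ on which $\mathcal Q(\xi_l)\le0$, inside the preimage of a negative $(d-k)$-plane. On $E'$, (12) bounds the Gramian by $C\lambda^{2l}|\xi_0|^2$. It also gives $\mathcal Q(\xi_0)\le-c\lambda^{-2}|\xi_0|^2$, so the angle between $E$ and $E'$ is bounded below. Fischer's determinant inequality yields

$$g(x,v)\le\log\operatorname{Jac}(Df_v|_E)+dl\log\lambda+C.$$

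Cut a word $w$ of length $n$ into blocks of length $L$, allowing shorter blocks at the two ends, and transport $E$ along it. The Jacobians multiply, and $\log\operatorname{Jac}(Df_w|_E)\le g(x,w)$. So the sum of $g$ over the blocks is at most

$$g(x,w)+dn\log\lambda+C(n/L+2).$$

Average over the $L$ phases, pass to a regime and let $L\to\infty$. This gives $\Lambda(\mu)\le\rho+d\log\lambda$. ∎

For $\lambda=1$, negative definite forms describe contracting systems and positive definite forms describe expanding ones. Indefinite forms describe hyperbolic systems whose actions share a cone field. The condition is stable under $C^1$-small perturbations.

### 3.2 Steerable Systems

Call a system *steerable* if there are a sensor and an integer $c$ with the following property. For every $\xi\in M$ there are policies $\pi_n$ under which $\mathbb P(|x_{cn}-\xi|\le e^{-n})\to1$. For example, it suffices that some of the maps be contractions whose images cover $M$.

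**Theorem 5.** *A steerable system is almost stationary if and only if $h(\mu)=0$ for every stationary trajectory with labels $b_t=a_t$. In particular, it is not almost stationary if some composition $f_w$ has positive topological entropy.*

*Proof.* If all these entropies vanish, Lemma 2 gives $h=0$ in every regime. Hence $D=0$.

Conversely, suppose that $h(\mu)>0$. Both terms in the definition of $h$ are averages over ergodic components, so we may take $\mu$ ergodic. Choose a generic trajectory $(\xi_t,w_t)$ for $\mu$. Steer to within $e^{-n}$ of $\xi_0$, and then play $w_1,\dots,w_{n'}$, where $n'=\lfloor n/(2\log K)\rfloor$.

With probability tending to one, the state stays within $e^{-n/2}$ of this trajectory throughout the second phase. The local statistics of that phase are therefore $\mu$ with independent readings appended. By Lemma 2, they have the same value of $h$.

Add the sensor of Lemma 3. During the second phase the state is close to a deterministic point, so

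$$H(y'_t|b'_{1:t-1},a_t)\le H(y'_t)\le\nu'_t+o(1).$$

Every filter thus has mean KL error at least $h(\mu)-3\varepsilon-o(1)$ on that phase. Its errors in the first phase are nonnegative. Hence

$$D\ge h(\mu)/(1+2c\log K)>0.$$

For the last assertion, repeat $w$ periodically and use the variational principle for entropy. ∎

Adding actions that allow precise positioning can therefore destroy almost-stationarity.

### 3.3 Affine Maps of a Torus

Let $f_a(x)=B_ax+v_a$ on $\mathbb R^d/\mathbb Z^d$, where the $B_a$ are nonsingular integer matrices. Then $g$ depends only on the word. Consequently $\Lambda$ depends only on the stationary law $\alpha$ of the actions. We give these laws the weak topology.

**Theorem 6.** *For these systems,*

$$D=\sup_\alpha\Big[\Lambda(\alpha)-\liminf_{\alpha'\to\alpha}\Lambda(\alpha')\Big].$$

*Thus the system is almost stationary if and only if $\Lambda$ is continuous.*

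*Proof.* Take a regime $(\mu,\rho)$ with action law $\alpha$. Repeat the random word $a_{1:n_i}$ periodically and shift it uniformly. This gives stationary laws $\alpha_i\to\alpha$, and (2) gives $\Lambda(\alpha_i)\le\mathbb E g(a_{1:n_i})/n_i\to\rho$. Since $h(\mu)\le\Lambda(\alpha)$, Theorem 2 gives the upper bound.

Conversely, let $\alpha_i\to\alpha$ with $\Lambda(\alpha_i)\to\rho$. Draw the actions from $\alpha_i$, ignoring the readings. Use horizons $n_i\to\infty$ so long that $\mathbb E g/n_i\to\rho$. Every map preserves $m$, so each $x_t$ is uniform and independent of the action sequence. We obtain a regime $(\mu,\rho)$ in which $\mu$ is determined by $\alpha$ and the sensor.

Drawing the actions from $\alpha$ itself gives the regime $(\mu,\Lambda(\alpha))$. Theorem 2, applied to this second regime, gives $h(\mu)\ge\Lambda(\alpha)$. Applied to the first, it gives $D\ge\Lambda(\alpha)-\rho$.

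Finally, (2) shows that $\Lambda$ is an infimum of continuous functions, so it is upper semicontinuous. The displayed supremum therefore vanishes exactly when $\Lambda$ is continuous. ∎

*Mixing is not sufficient.* Let $B=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, whose larger eigenvalue is $\lambda_0=(3+\sqrt5)/2$. Consider the two actions

$$f_\pm(x)=2B^{\pm1}x\pmod 1.$$

Every word of length $n$ maps every dyadic square of side $2^{-n}$ uniformly onto the torus. So the system mixes exponentially, at a common rate under all action sequences.

Under an ergodic action law with mean sign $s$, the exponents are $\log2\pm s\log\lambda_0$. Hence

$$\Lambda=\max\big(2\log2,\ \log2+|s|\log\lambda_0\big).$$

The periodic laws of the words $+^k-^k$ have the smallest possible value, $2\log2$. They converge to the equal mixture of the two constant sequences, which has the largest, $\log(2\lambda_0)$. Therefore

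$$D=\log\frac{3+\sqrt5}4\approx0.269\text{ nats per step}.$$

If the factor 2 is replaced by 3, both maps are expanding and $D=0$.

## 4 Related Work

Three lines of research bear on these results.

The first is RL with approximately Markovian features. Szita, Takács and Lőrincz [22] and Csáji and Monostori [5] developed learning in ε-stationary models, taking that property as a hypothesis. Subramanian et al. [21] bound the loss incurred by a given approximate information state, and the Bellman comparison in Theorem 3 is of this standard kind. Hutter [9] aggregates arbitrary histories into finitely many states by their action-values, but these states need not be recursively updatable or Markovian. Kara and Yüksel [13], Kara, Bayraktar and Yüksel [12], and Jordan and Kamgarpour [10] obtain guarantees for finite windows from filter stability. Those results give sufficient conditions, often with rates. Theorem 2 assumes no filter stability, and it gives a converse and the exact error.

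The second is prediction and filtering. Sharan et al. [20] showed that short windows predict well on average when the past and the future share bounded information. The comparison of finite-state predictors with Markov predictors, used in Theorem 2, goes back to universal coding and to Feder, Merhav and Gutman [6]. For deterministic signals, the closest results we know are those of Bröcker and Del Magno [1] on expanding maps, and of Oljača, Kuna and Bröcker [17] on a uniformly hyperbolic diffeomorphism. Both prove exponential filter stability without control. In a stationary uncontrolled process, windows always suffice on average by martingale convergence. The difficulty here is that one filter must serve all policies.

The third is smooth ergodic theory. Theorem 1 and Lemma 2 descend from the formula of Pesin [18] and the inequality of Ruelle [19]. Estimate (5) is essentially Yomdin's [23]. Kozlovski [15] used Yomdin's theory to express topological entropy through derivatives. Burguet [4] used it to bound the entropy of empirical limits of a single map from below, and our inequality $\rho\le h$ is a controlled analogue of his result. Kawan [14] obtained entropy formulas for sequences of expanding maps. The quadratic forms of Theorem 4 come from Lewowicz [16] and from Forni and Sepulchre [7]. Our contribution is to identify the gap $h-\rho$, under arbitrary feedback, as the exact error of finite MDP models.

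## 5 Summary and Conclusions

We have answered the question of Kalmár, Szepesvári and Lőrincz in its time-averaged form, for smooth deterministic systems with noisy sensors. Finite filtering yields an almost stationary MDP for every sensor exactly when entropy and Gramian growth agree in every regime. In that case a sliding window and tabular ADP suffice. Mixing does not decide the matter: the wheeled robot passes the test, while a system that mixes exponentially under all action sequences fails it.

Some questions remain open. Our proof gives no explicit window length. The converse concerns the worst sensor, so a system with positive defect may still be almost stationary for a particular coarse sensor. Noiseless threshold sensors and non-smooth dynamics, such as collisions, are not covered.
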